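\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,tikz}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}

\title{On the complexity of compositions of\\ conically nonexpansive operators}
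\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $R$ be a composition of $m\ge2$ operators on an infinite-dimensional Hilbert space, the $i$th being $\alpha_i$-conically nonexpansive, and suppose that $R$ has a fixed point. For every choice of the $\alpha_i$, we determine the best worst-case residual that a deterministic method can reach with $n$ evaluations of $R$, up to factors that depend only on the $\alpha_i$. The main case is that one $\alpha_i$ is above $1$ and the others are below $1$. There, Giselsson and Moursi proved that $R$ is conically nonexpansive if $S=\sum_i\alpha_i/(1-\alpha_i)<-1$. We show that the order $1/n$ persists for all $S<0$, and that no residual bound tending to zero is possible for $S>0$. At $S=0$ the order is $1/n$ if $m\ge3$, but it is $n^{-(2/\pi)\arccos|1/\alpha_1-1|}$ if $m=2$. This loss disappears when the two factors can be evaluated separately. The results apply to the Douglas--Rachford and forward-backward operators.
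\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\text{$X$ is an infinite-dimensional real Hilbert space.}}
\]
Its inner product is $\scal{\cdot}{\cdot}$. The assumption on the dimension is needed only for the lower bounds. For $\alpha_i>0$, an operator $R_i\colon X\to X$ is \emph{$\alpha_i$-conically nonexpansive} if $R_i=(1-\alpha_i)\Id+\alpha_iN_i$ with $N_i$ nonexpansive. We want to find a fixed point of
\begin{equation}\label{e:R}
R=R_m\cdots R_1,\qquad m\ge2,
\end{equation}
assuming that one exists.

If every $\alpha_i\le1$, then $R$ is nonexpansive. Halpern's iteration then reduces the residual $\norm{x-Rx}$ at the rate $1/n$ \cite{Lieder}, which is optimal for nonexpansive operators \cite{PR}. Now suppose that one parameter is above $1$ and the others are below $1$, and set
\begin{equation}\label{e:S}
S=\sum_{i=1}^m\frac{\alpha_i}{1-\alpha_i}.
\end{equation}
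Giselsson and Moursi \cite[Theorems~4.2 and~4.7]{GM} proved that $R$ is conically nonexpansive under a condition equivalent to $S<-1$; see also \cite{BDP}, and \cite{OY,HRY} for averaged factors. For $m=2$ the condition reads $\alpha_1\alpha_2<1$. It allows one to forget the factors and to apply a fixed-point method to a relaxation of $R$. They also showed by examples that conic nonexpansiveness can fail without this condition \cite[Examples~4.6 and~4.8]{GM}. These examples leave open whether some other method, perhaps one with memory or extrapolation, can still solve the problem from evaluations of $R$.

Theorem~\ref{t:main} answers this question for all parameters and all deterministic methods. In the case just described, the optimal worst-case residual after $n$ evaluations has the following order. The constants depend on the $\alpha_i$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
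\begin{tabular}{l|c|c}
 & evaluations of $R$ & evaluations of the $R_i$\\ \hline
$S<0$ & $1/n$ & $1/n$\\
$S=0$, $m\ge3$ & $1/n$ & $1/n$\\
$S=0$, $m=2$ & $n^{-(2/\pi)\arccos|1/\alpha_1-1|}$ & $1/n$\\
$S>0$ & $1$ & $1$
\end{tabular}
\end{center}
Thus, for the purpose of computing fixed points, $S<-1$ can be weakened to $S\le0$ and no further. For two factors, the geometric mean of $\alpha_1$ and $\alpha_2$ is replaced by their harmonic mean.

The third row concerns a contrast pointed out in \cite{GM}: the forward-backward analysis there needs a monotone sum, whereas the Douglas--Rachford analysis needs a strongly monotone one. Let $A$ be maximally $\mu$-monotone, let $B$ be maximally $(-\mu)$-monotone, and let $0<\gamma\mu<1$. We show that the best rate obtainable from the Douglas--Rachford operator with step-size $\gamma$ has order exactly $n^{-(2/\pi)\arccos(\gamma\mu)}$.

The closest earlier upper bounds beyond $S<-1$ come from cohypomonotonicity. For $-1\le S<0$, the operator $\Id-R$ is $\rho$-cohypomonotone with $\rho=-(1+S)/(2S)$; see Remark~\ref{r:cohypo}. For $L$-Lipschitz operators of this kind, the rate $1/n$ is known when $\rho L<1/2$ \cite{LK}, and up to a logarithm when $\rho L<1$ \cite{AKW}. However, $\rho\to+\infty$ as $S\uparrow0$. The case of equal moduli is known to be solvable by a Douglas--Rachford variant with two different step-sizes \cite{DP}, which uses more than $R$. The effect of the type of access on complexity has also been studied for projections \cite{Exch}.

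We borrow several ideas. The lower bounds use Nemirovsky's reduction to polynomials \cite{Nem} and a Markov inequality at a corner, of the kind due to Szeg\H{o} \cite{Szego}; see \cite{Angle} for sectors in matrix--vector complexity. The upper bounds use fractional differences \cite{Lubich}, multipliers in the spirit of Zames and Falb \cite{ZF}, a relative error criterion as in \cite{SS}, and accumulative regularization \cite{AZ,LOZ}. What makes these tools applicable is the structure of compositions with $S=0$ found in Section~\ref{s:crit}.

\subsection*{Organization and notation}
Section~\ref{s:aux} collects auxiliary material. The lower bounds are in Section~\ref{s:lower}. Section~\ref{s:crit} studies the case $S=0$, and Section~\ref{s:upper} contains the matching methods and the main theorem. Applications follow in Section~\ref{s:app}, and a picture in Section~\ref{s:pic}. For monotone operator theory we refer to \cite{BC}.

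We write $\alpha=(\alpha_1,\dots,\alpha_m)$ and $F=\Id-R$. We set $\mu_i=(1-\alpha_i)/\alpha_i>-1$ and, if $\alpha_i\ne1$, $s_i=1/\mu_i$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. In particular, $F$ is $C$-Lipschitz continuous.

\section{Facts and auxiliary results}\label{s:aux}

\begin{fact}[{\cite[Proposition~2.6]{GM}}]\label{f:conic}
$R_i$ is $\alpha_i$-conically nonexpansive if and only if, for all $x,y\in X$,
\[
\norm{R_ix-R_iy}^2+\mu_i\norm{(\Id-R_i)x-(\Id-R_i)y}^2\le\norm{x-y}^2 .
\]
\end{fact}

In particular, multiplication by $\rho\in\CC$ is $\alpha_i$-conically nonexpansive on $\CC=\mathbb R^2$ exactly when $\rho$ lies in the disk
\begin{equation}\label{e:D}
D_i=\{\rho\mid|\rho-1+\alpha_i|\le\alpha_i\}=\{\rho\mid|\rho|^2+\mu_i|1-\rho|^2\le1\}.
\end{equation}

\begin{fact}[\cite{Lieder}]\label{f:halpern}
Let $N$ be a nonexpansive operator on a Hilbert space, let $x^*\in\Fix N$, and set $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Nx_k$. Then $\norm{x_k-Nx_k}\le2\norm{x_0-x^*}/(k+1)$.
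\end{fact}

Given vectors $v_0,\dots,v_m$, we use the notation
\begin{equation}\label{e:not}
z=v_0,\quad g_i=v_{i-1}-v_i,\quad f=\sum_ig_i,\quad
q_i=\norm{v_{i-1}}^2-\norm{v_i}^2-\mu_i\norm{g_i}^2 .
\end{equation}
If $v_0=x-y$ and $v_i=R_i\cdots R_1x-R_i\cdots R_1y$, we call these the \emph{increments at $(x,y)$}. In that case $f=Fx-Fy$, and every $q_i\ge0$ by Fact~\ref{f:conic}.

\begin{lemma}\label{l:id}
Suppose that no $\alpha_i$ equals $1$. For arbitrary vectors $g_1,\dots,g_m,p$ we have
\begin{equation}\label{e:id1}
\sum_i\mu_i\norm{g_i}^2=2\Big\langle p\Bigm|\sum_ig_i\Big\rangle+\sum_i\mu_i\norm{g_i-s_ip}^2-S\norm p^2 .
\end{equation}
Consequently, in the notation \eqref{e:not},
\begin{equation}\label{e:id2}
\sum_iq_i=2\scal{z-p}{f}-\norm f^2-\sum_i\mu_i\norm{g_i-s_ip}^2+S\norm p^2 .
\end{equation}
\end{lemma}
\begin{proof}
Expanding the squares gives \eqref{e:id1}. For \eqref{e:id2}, use also $\norm{v_0}^2-\norm{v_m}^2=2\scal zf-\norm f^2$.
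\end{proof}

\begin{remark}\label{r:cohypo}
Suppose that $\alpha_r>1$, that $\alpha_i<1$ for $i\ne r$, and that $S<0$. For increments, \eqref{e:id2} with $p=\mu_rg_r$ gives $2\scal zf\ge\norm f^2+2\scal pf-S\norm p^2\ge(1+1/S)\norm f^2$.
\end{remark}

For a finitely supported sequence $a=(a_k)_{k\in\ZZ}$ in a real Hilbert space, set $\hat a(t)=\sum_ka_k\ee^{\ii kt}$, with values in the complexification. For two such sequences and $\nu>0$, set
\[
[a,a']_\nu=\frac1{2\pi}\int_{-\pi}^{\pi}|1-\ee^{\ii t}|^\nu\re\scal{\hat a(t)}{\hat a'(t)}\,dt,
\qquad \norm a_\nu=[a,a]_\nu^{1/2}.
\]

\begin{lemma}\label{l:form}
These forms have the following properties.
\begin{enumerate}
\item For $\nu\in\left]0,2\right[$ there are summable numbers $c_l\ge0$, depending only on $\nu$, such that
\[
[a,a']_\nu=\sum_{l\ge1}c_l\sum_{k\in\ZZ}\scal{a_{k+l}-a_k}{a'_{k+l}-a'_k}.
\]
\item If $a_{-1}=0$, then $\norm{a_k}\le C(k+1)^{1/6}\norm a_{4/3}$ for all $k\ge0$.
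\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{a:A}. \end{proof}

\begin{lemma}\label{l:filter}
Set $K(\zeta)=(1-\zeta)-\frac18(1-\zeta)^{4/3}=\sum_{l\ge0}\kappa_l\zeta^l$. Then $\sum_l|\kappa_l|<+\infty$ and $|\kappa_0+\dots+\kappa_k|\le C(k+1)^{-4/3}$. Moreover, for $|\zeta|=1$,
\[
|K(\zeta)|\le2|1-\zeta|\qquad\text{and}\qquad\re K(\zeta)\ge\tfrac1{32}|1-\zeta|^{4/3}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{a:B}. \end{proof}

\section{Lower bounds}\label{s:lower}

\begin{definition}\label{d:method}
An \emph{$n$-query method} is given $\alpha$ and a point $x_0\in X$. It chooses $y_1,\dots,y_n\in X$ in turn, receives $Ry_k$ after choosing $y_k$, and returns $y_{n+1}$. Each choice is an arbitrary function of $x_0$ and the answers received so far. We denote by $\res_n(\alpha)$ the infimum of all $\varepsilon$ for which some $n$-query method guarantees
\[
\norm{y_{n+1}-Ry_{n+1}}\le\varepsilon\norm{x_0-x^*}
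\]
for all $\alpha_i$-conically nonexpansive $R_i$, all $x_0\in X$, and all $x^*\in\Fix R$. A \emph{split} method also chooses an index $i_k$ with each query and receives $R_{i_k}y_k$ instead. The corresponding infimum is $\res^{\rm s}_n(\alpha)$.
\end{definition}

Both quantities are nonincreasing in $n$ and at most $C$. Also $\res^{\rm s}_{mn}(\alpha)\le\res_n(\alpha)$.

\begin{definition}\label{d:adm}
We call $\alpha$ \emph{admissible} if either (a) every $\alpha_i\le1$, or (b) there is an index $r$ such that $\alpha_r>1$, $\alpha_i<1$ for $i\ne r$, and $S\le0$. We call $\alpha$ \emph{critical} if (b) holds with $S=0$.
\end{definition}

A pair $(\alpha_1,\alpha_2)$ is critical exactly when $\mu_1=-\mu_2\ne0$. For such a \emph{critical pair} we set
\begin{equation}\label{e:beta}
\tau=|\mu_1|\in\left]0,1\right[,\qquad\beta=\tfrac2\pi\arccos\tau\in\left]0,1\right[.
\end{equation}
Let $\mathcal Q_n$ be the space of complex polynomials of degree at most $n+1$ that vanish at $0$.

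\begin{lemma}\label{l:krylov}
Let $\Omega\subset\CC$ be nonempty and compact, and suppose that every $w\in\Omega$ has a factorization $1-w=\rho_1(w)\cdots\rho_m(w)$ with $\rho_i(w)\in D_i$. Let $\Lambda>0$ satisfy $|Q'(0)|\le\Lambda\max_\Omega|Q|$ for all $Q\in\mathcal Q_n$. Then $\res_n(\alpha)\ge1/\Lambda$. If $\rho_1,\dots,\rho_{m-1}$ are nonzero constants, then also $\res^{\rm s}_n(\alpha)\ge1/\Lambda$.
\end{lemma}
\begin{proof}
View $\mathcal Q_n$ as a real vector space. The convex hull of the functionals $Q\mapsto\re(uQ(w))$, where $|u|=1$ and $w\in\Omega$, is compact and has support function $Q\mapsto\max_\Omega|Q|$. It therefore contains $Q\mapsto\re Q'(0)/\Lambda$. By the Cauchy--Schwarz inequality, there are $w_1,\dots,w_d\in\Omega$ and a probability vector $(\pi_j)$ such that
\begin{equation}\label{e:nodes}
\sum_j\pi_j|Q(w_j)|^2\ge\Lambda^{-2}\qquad\text{whenever $Q\in\mathcal Q_n$ and $Q'(0)=1$.}
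\end{equation}
View $Y=\CC^d$ as a real Hilbert space. Set $b=(\sqrt{\pi_j})_j$, $W=\operatorname{diag}(w_j)$, and $M_i=\operatorname{diag}(\rho_i(w_j))$. Set $b_i=0$ for $i<m$, and $b_m=Wb$. For a real linear isometry $U\colon Y\to X$, define
\[
R_ix=x+U\big((M_i-\Id)U^*x+b_i\big).
\]
The linear part of $R_i$ acts as $M_i$ on $U(Y)$ and as the identity on $U(Y)^\perp$. Hence $R_i$ is $\alpha_i$-conically nonexpansive. Moreover $Rx=x-UW(U^*x-b)$, so the unit vector $Ub$ is a fixed point.

Run a method from $x_0=0$. Let $Y_k$ be the complex span of $Wb,\dots,W^kb$, with $Y_0=\{0\}$. We construct $U$ during the run. When $y_k$ is chosen, $U$ is defined on $Y_{k-1}$. We extend it isometrically to $Y_k$ if $k\le n$, and to $Y$ if $k=n+1$, sending the new orthogonal directions into the orthogonal complement of $U(Y_{k-1})+\operatorname{span}\{y_1,\dots,y_k\}$. For the final $U$, the vector $U^*y_k$ then lies in $Y_{k-1}$ and depends only on $U|_{Y_{k-1}}$. So $Ry_k$ is determined by $U|_{Y_k}$, and the construction is consistent. Under the additional assumption, each $M_i$ is a polynomial of degree at most one in $W$, so every $R_iy_k$ is determined by $U|_{Y_k}$ as well.

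Finally, $U^*y_{n+1}\in Y_n$ gives $Ry_{n+1}-y_{n+1}=UQ(W)b$ for some $Q\in\mathcal Q_n$ with $Q'(0)=1$. Apply \eqref{e:nodes}.
\end{proof}

\begin{proposition}\label{p:easy}
Let $\alpha\in\left]0,+\infty\right[^m$.
\begin{enumerate}
\item Both $\res_n(\alpha)$ and $\res_n^{\rm s}(\alpha)$ are at least $\alpha_m/(n+1)$.
\item If $\alpha$ is not admissible, then both are at least $c$ for all $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Take $\Omega=1-D_m$ and $\rho_1=\dots=\rho_{m-1}=1$ in Lemma~\ref{l:krylov}. Bernstein's inequality for a disk of radius $\alpha_m$ gives $\Lambda=(n+1)/\alpha_m$.

(ii): Some $\alpha_r$ exceeds $1$. We first find real numbers $\varphi_i$ with $\sum_i\varphi_i=0$ and $\sum_i\mu_i\varphi_i^2<0$.

\textsc{Case I:} $\alpha_j\ge1$ for some $j\ne r$. Take $\varphi_r=1$, $\varphi_j=-1$, and all other $\varphi_i=0$.

\textsc{Case II:} $\alpha_i<1$ for all $i\neq r$, and $S>0$. Take $\varphi_i=s_i$ for $i\ne r$, and $\varphi_r=s_r-S$. Then $\sum_i\mu_i\varphi_i^2=(S-s_r)S/s_r<0$.

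Now choose $t_i>\mu_i\varphi_i^2/2$ with $\sum_it_i=0$, and set $\rho_i=\exp(\ii\varepsilon\varphi_i-\varepsilon^2t_i)$. Then $\rho_1\cdots\rho_m=1$, and for small $\varepsilon>0$,
\[
|\rho_i|^2+\mu_i|1-\rho_i|^2=1+\varepsilon^2(\mu_i\varphi_i^2-2t_i)+O(\varepsilon^3)<1 .
\]
Fix such an $\varepsilon$. By \eqref{e:D}, each $\rho_i$ is interior to $D_i$, so there is $\delta>0$ with $(1-w)\rho_m\in D_m$ for $|w|\le\delta$. Apply Lemma~\ref{l:krylov} to $\Omega=\{|w|\le\delta\}$. Cauchy's estimate gives $\Lambda=1/\delta$ for every $n$.
\end{proof}

\begin{proposition}\label{p:corner}
Let $\alpha$ be a critical pair. Then $\res_n(\alpha)\ge\frac19(n+1)^{-\beta}$.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{l:krylov} to
\begin{equation}\label{e:lim}
\Omega=\{w\in\CC\mid(1-\tau^2)|w|^2\le2(\re w+\tau|w|)\}.
\end{equation}
Let $w\in\Omega$. Choose $|u|=1$ with $\mu_1\re(w\bar u)=\tau|w|$, and set $\rho_1=\alpha_1(\mu_1+u)$. This is a nonzero boundary point of $D_1$. Take $(v_0,v_1,v_2)=(1,\rho_1,1-w)$ and $p=\mu_1g_1$ in \eqref{e:id2}. Then $q_1=0$, $z-p=\alpha_1(1+\mu_1u)$, and $g_2-s_2p=f=w$. Hence
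\[
q_2=\alpha_1\big(2\re w+2\tau|w|-(1-\tau^2)|w|^2\big)\ge0 .
\]
This says that $\rho_2=(1-w)/\rho_1\in D_2$.

It remains to bound $\Lambda$. Set $\theta=\beta\pi/2$, so that $\cos\theta=\tau$. Every $w\ne0$ has the form
\[
w(s)=\frac2{1-\cosh s},\qquad s=a+\ii b\ne0,\quad|b|\le\pi .
\]
We have $|\cosh s-1|=\cosh a-\cos b$ and $\re\cosh s=\cosh a\cos b$. Substitution in \eqref{e:lim} shows that $w(s)\in\Omega$ if and only if $(\tau-\cos b)(\cosh a+\tau)\ge0$, that is, $|b|\ge\theta$.

Let $Q\in\mathcal Q_n$ satisfy $\max_\Omega|Q|\le1$, and set $N=2n+2$. Consider
\[
s\mapsto Q(w(s))\tanh^N\big(s/(2\beta)\big)
\]
on the strip $|b|\le\theta$. Its only singularity, at $0$, is removable, and it tends to $0$ as $|a|\to+\infty$. On the two boundary lines $w(s)\in\Omega$ and $|\tanh(s/(2\beta))|=1$. By the maximum principle, its modulus is at most $1$ on the strip.

Now let $|w|=2N^{-\beta}$ and $w\notin\Omega$, and write $w=w(s)$ with $|b|<\theta$. Then $N^\beta=\cosh a-\cos b\le\ee^{|a|}$, so $\ee^{-|a|/\beta}\le1/N$. Therefore
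\[
|Q(w)|\le\big|\coth\big(s/(2\beta)\big)\big|^N\le\Big(\frac{N+1}{N-1}\Big)^N\le9 .
\]
Thus $|Q|\le9$ on the whole circle $|w|=2N^{-\beta}$. Cauchy's estimate gives $|Q'(0)|\le\frac92N^\beta\le9(n+1)^\beta$.
\end{proof}

\section{Critical compositions}\label{s:crit}

In this section
\[
\boxed{\text{$\alpha$ is critical, and $r$ is the index with $\alpha_r>1$.}}
\]
We use the increments \eqref{e:not} at an arbitrary pair $(x,y)$. Although $F$ need not be monotone, its resolvents obey a uniform Lipschitz bound.

\begin{proposition}\label{p:res}
There is $\Gamma\ge1$, depending only on $\alpha$, such that $\sigma\norm z\le\Gamma\norm{f+\sigma z}$ for all $\sigma>0$.
\end{proposition}
\begin{proof}
Set $t=1+\sigma$, $g=f+\sigma z=tv_0-v_m$, $w=v_{r-1}$, and $p=\mu_rg_r$. Since $0\le q_r=2\scal w{g_r}-\norm{g_r}^2/\alpha_r$ and $\mu_r<0$, we have $\scal pw\le0$. Set $\tilde g_i=tg_i$ for $i<r$, and $\tilde g_i=g_i$ for $i\ge r$. Then $\sum_i\tilde g_i=g-\sigma w$ and $\tilde g_r=s_rp$. So \eqref{e:id1} gives $\sum_i\mu_i\norm{\tilde g_i}^2\ge2\scal p{g-\sigma w}\ge2\scal pg$. Hence
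\begin{align*}
0\le t^2\sum_{i<r}q_i+\sum_{i\ge r}q_i
&=(1-t^2)\norm w^2+\norm{g+v_m}^2-\norm{v_m}^2-\sum_i\mu_i\norm{\tilde g_i}^2\\
&\le-(\sigma^2+2\sigma)\norm w^2+\norm g^2+2\scal g{v_m-p}.
\end{align*}
The factors are Lipschitz continuous, so $\norm{v_m}+\norm p\le C\norm w$. Thus $\sigma^2\norm w^2+2\sigma\norm w^2\le\norm g^2+2C\norm g\norm w$, which forces $\sigma\norm w\le\max\{1,C\}\norm g$. Finally, $\sigma\norm z=(\sigma/t)\norm{g+v_m}\le\norm g+C\sigma\norm w$.
\end{proof}

Next we show that $F$ is monotone relative to an operator $H$. The methods below never evaluate $H$; it enters only their analysis.

\begin{proposition}\label{p:H}
There are $C$-Lipschitz continuous operators $P\colon X\to X$ and $E\colon X\to X^{m-1}$ with the following properties, where $H=\Id-P$, $p=Px-Py$, $h=Hx-Hy$, and $e=Ex-Ey$.
\begin{enumerate}
\item $\norm f\le C\norm e$, \ $\scal fh\ge c\norm e^2$, \ and \ $\scal zh\ge c\norm z^2-C\norm e^2$.
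\item If $m=2$, then $H=\alpha_1(\Id+\mu_1N_1)$.
\item If $m\ge3$, then $\norm p^2\le C_1\scal z{e'}+C\norm e^2$. Here $e'$ is one of the components of $e$, whose position depends only on $\alpha$, as does $C_1>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $T_i=(\Id-R_i)R_{i-1}\cdots R_1$, so that $g_i=T_ix-T_iy$.

\textsc{Case I:} $m=2$. Take $P=\mu_1T_1$ and $E=F$. Then (ii) holds, and so $\scal zh\ge\alpha_1(1-\tau)\norm z^2$. Since $g_1-s_1p=0$ and $g_2-s_2p=f$, \eqref{e:id2} gives $2\scal fh\ge\norm f^2/\alpha_2$.

\textsc{Case II:} $m\ge3$. Take $P=\mu_rT_r$ and $E=(T_i-s_iP)_{i\ne r}$. Write $e_i=g_i-s_ip$, so that $e_r=0$. Since $S=0$, we have $f=\sum_ie_i$, and \eqref{e:id2} gives $2\scal fh\ge\sum_{i\ne r}\mu_i\norm{e_i}^2$. This proves the first two inequalities in (i).

Set $S_i=s_1+\dots+s_i$, so that $S_0=S_m=0$. Then $v_i=z-S_ip-(e_1+\dots+e_i)$ and $\mu_ig_i=p+\mu_ie_i$. Therefore
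\begin{align*}
\mu_iq_i&=\scal{v_{i-1}+v_i-\mu_ig_i}{\mu_ig_i}\\
&=2\scal zp+2\mu_i\scal z{e_i}-(1+S_{i-1}+S_i)\norm p^2+O\big(\norm p\norm e+\norm e^2\big),
\end{align*}
with implied constants that depend only on $\alpha$. Let $j=r-1$ if $r>1$, and $j=m$ if $r=1$. In both cases
\[
d:=(S_{j-1}+S_j)-(S_{r-1}+S_r)=-s_j-s_r=\sum_{i\notin\{j,r\}}s_i>0,
\]
because $m\ge3$. As $\mu_rq_r\le0\le\mu_jq_j$, subtraction yields
\[
d\norm p^2\le2\mu_j\scal z{e_j}+C\big(\norm p\norm e+\norm e^2\big).
\]
Young's inequality gives (iii) with $e'=e_j$ and $C_1=4\mu_j/d$. In turn, (iii) gives $\scal zh\ge\frac12(\norm z^2-\norm p^2)\ge\frac14\norm z^2-C\norm e^2$.
\end{proof}

\section{Matching upper bounds}\label{s:upper}

Until Theorem~\ref{t:main}, we assume that $\alpha$ is critical. The exponent $\beta$ is given by \eqref{e:beta} if $m=2$, and we set $\beta=1$ if $m\ge3$. We first solve the regularized equation $Gx=0$, where
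\begin{equation}\label{e:G}
G=F+\sigma\Id-b,\qquad\sigma>0,\quad b\in X.
\end{equation}
By Proposition~\ref{p:res}, $G$ has at most one zero $\bar x$. A \emph{$\theta$-reduction} is a procedure that, from any $y\in X$, computes a point within distance $\theta\norm{y-\bar x}$ of $\bar x$. Its \emph{cost} is the number of evaluations of $R$.

\begin{lemma}\label{l:cont}
Let $\sigma_1>0$ and let $\theta\in\left]0,1\right[$. For all $\sigma\ge\sigma_1$ and $b\in X$, the operator $G$ has a zero, and there is a $\theta$-reduction whose cost is bounded in terms of $\alpha$, $\sigma_1$, and $\theta$.
\end{lemma}
\begin{proof}
Reductions can be repeated, so it suffices to treat $\theta=1/2$. For $\sigma_1$ large, $x\mapsto(b-Fx)/\sigma$ is a $\frac12$-contraction, and the claim holds.

Suppose that it holds for $\sigma_1$, and let $(1-\frac1{4\Gamma})\sigma_1\le\sigma\le\sigma_1$. By Proposition~\ref{p:res},
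\[
\Phi\colon y\mapsto(F+\sigma_1\Id)^{-1}\big(b+(\sigma_1-\sigma)y\big)
\]
is a $\frac14$-contraction. Its fixed point $\bar x$ is a zero of $G$, and $\norm{y-\Phi y}\le\frac54\norm{y-\bar x}$. Apply a $\frac15$-reduction, started at $y$, to the equation that defines $\Phi y$. The resulting point is within $(\frac14+\frac14)\norm{y-\bar x}$ of $\bar x$. So the claim holds for $(1-\frac1{4\Gamma})\sigma_1$. Finitely many such steps pass any positive value.
\end{proof}

\begin{lemma}\label{l:rel}
There are $\bar\sigma\in\left]0,1\right]$ and $\delta>0$, depending only on $\alpha$, such that for all $\sigma\le\bar\sigma$ and $x,u\in X$,
\[
\norm{x-u}\le\delta\norm{Gx}\quad\Longrightarrow\quad
\scal{Gx}{Hu-H\bar x}\ge c\big(\norm{Eu-E\bar x}^2+\sigma\norm{u-\bar x}^2\big).
\]
\end{lemma}
\begin{proof}
The function $\Psi(x)=(\norm{Ex-E\bar x}^2+\sigma\norm{x-\bar x}^2)^{1/2}$ is $C$-Lipschitz continuous for $\sigma\le1$. Apply Proposition~\ref{p:H}(i) at $(x,\bar x)$, where $Gx=f+\sigma z$. For small $\bar\sigma$ we obtain $\scal{Gx}{Hx-H\bar x}\ge c\Psi(x)^2$ and $\norm{Gx}\le C\Psi(x)$. Hence $\scal{Gx}{Hu-H\bar x}\ge(c-C\delta)\Psi(x)^2$ and $\Psi(u)\le(1+C\delta)\Psi(x)$. Choose $\delta$ small.
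\end{proof}

\begin{proposition}\label{p:core}
For every $\sigma\in\left]0,\bar\sigma\right]$ there is a $\frac12$-reduction of cost at most $C\sigma^{-1/\beta}$.
\end{proposition}
\begin{proof}
Let $K(\zeta)=\sum_l\kappa_l\zeta^l$ be $(1-\zeta)^\beta$ if $m=2$, and the function in Lemma~\ref{l:filter} if $m\ge3$. A number $\lambda>0$, depending only on $\alpha$, is fixed below. From $y$ we generate points $x_k,u_k$, $k\ge0$, such that
\begin{equation}\label{e:alg}
\sum_{l=0}^k\kappa_l(u_{k-l}-y)=-\lambda Gx_k,\qquad\norm{x_k-u_k}\le\delta\norm{Gx_k}.
\end{equation}
The equation says that $u_k=y_k-\lambda'Gx_k$, where $\lambda'=\lambda/\kappa_0$ and $y_k=y-\kappa_0^{-1}\sum_{l=1}^k\kappa_l(u_{k-l}-y)$ is already known.

Each step has cost at most $C$. If $m=2$, we simply take $\lambda=\delta$ and $x_k=y_k$. If $m\ge3$, let $\tilde x$ solve $\tilde x+\lambda'G\tilde x=y_k$. This is an equation of the form \eqref{e:G} with parameter at least $1/\lambda'$. Lemma~\ref{l:cont}, started at $y_k$, gives $x_k$ with $\norm{x_k-\tilde x}\le\theta\lambda'\norm{G\tilde x}$. If $L\le C$ is a Lipschitz constant of $G$, then
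\[
\norm{x_k-u_k}\le(1+\lambda'L)\theta\lambda'\norm{G\tilde x},\qquad
\norm{Gx_k}\ge(1-\theta\lambda'L)\norm{G\tilde x}.
\]
So \eqref{e:alg} holds for a small $\theta$ that depends only on $\alpha$ and $\lambda$.

Set $D=\norm{y-\bar x}$ and $d_k=\norm{u_k-\bar x}$. We claim that, for all $n\ge1$,
\begin{equation}\label{e:claim}
\sum_{k<n}(n-k)d_k^2\le Cn^2D^2\Big(\frac1{\sigma n^\beta}+\frac1{\sigma^2n^{2\beta}}\Big).
\end{equation}
Given this, take $n=\lceil C\sigma^{-1/\beta}\rceil$ with $C$ large. By convexity, the average of $u_0,\dots,u_{n-1}$ with weights proportional to $n-k$ is within $D/2$ of $\bar x$, as required.

To prove \eqref{e:claim}, fix $j\ge1$. We use Parseval's identity in the form
\begin{equation}\label{e:pars}
\sum_k\scal{(\kappa*a)_k}{a'_k}=\frac1{2\pi}\int_{-\pi}^\pi\re\scal{K(\ee^{\ii t})\hat a(t)}{\hat a'(t)}\,dt .
\end{equation}

\textsc{Case I:} $m=2$. Set $a_k=u_k-y$ for $0\le k<j$, and $a_k=0$ otherwise. Set $a'_k=N_1(y+a_k)-N_1y$. Since $N_1$ is nonexpansive, Lemma~\ref{l:form}(i) gives $\norm{a'}_\beta\le\norm a_\beta$. On the unit circle, $|K(\zeta)|=|1-\zeta|^\beta$ and $\re K\ge\cos(\beta\pi/2)|K|=\tau|K|$. Hence \eqref{e:pars} yields
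\[
\sum_k\scal{(\kappa*a)_k}{a_k+\mu_1a'_k}\ge\tau\norm a_\beta^2-\tau\norm a_\beta\norm{a'}_\beta\ge0 .
\]
By \eqref{e:alg} and Proposition~\ref{p:H}(ii), this means that $\sum_{k<j}\scal{Gx_k}{Hu_k-Hy}\le0$. Together with Lemma~\ref{l:rel}, we obtain
\begin{equation}\label{e:partial}
c\sigma\sum_{k<j}d_k^2\le\sum_{k<j}\scal{Gx_k}{Hy-H\bar x}.
\end{equation}
Let $\chi_l$ be the coefficient of $\zeta^l$ in $(1-\zeta)^{\beta-2}$, so that $0<\chi_l\le C(l+1)^{1-\beta}$. Summing the equation in \eqref{e:alg} twice gives
\[
\lambda\sum_{k<n}(n-k)Gx_k=-\sum_{k<n}\chi_{n-1-k}(u_k-y).
\]
Now sum \eqref{e:partial} over $j=1,\dots,n$ and use Young's inequality:
\begin{align*}
\sigma\sum_{k<n}(n-k)d_k^2&\le CD\sum_{k<n}(n-k)^{1-\beta}(d_k+D)\\
&\le\frac\sigma2\sum_{k<n}(n-k)d_k^2+CD^2\Big(\frac1\sigma\sum_{l=1}^nl^{1-2\beta}+n^{2-\beta}\Big).
\end{align*}
Since $\beta<1$, the last sum is at most $Cn^{2-2\beta}$. This proves \eqref{e:claim}.

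\textsc{Case II:} $m\ge3$. For $0\le k<j$ set
\[
a_k=u_k-\bar x,\qquad p_k=Pu_k-P\bar x,\qquad e_k=Eu_k-E\bar x,
\]
and let all three sequences vanish at the other indices. This amounts to replacing $u_k$ by $\bar x$ there, so Proposition~\ref{p:H}(iii) applies to their differences at any two indices. Set $Z=\norm a_{4/3}$ and $V=(\sum_k\norm{e_k}^2)^{1/2}$. Lemma~\ref{l:form}(i), followed by the Cauchy--Schwarz inequality in the integral that defines $[\cdot,\cdot]_{2/3}$, gives
\[
\norm p_{2/3}^2\le C_1[a,e']_{2/3}+C\norm e_{2/3}^2\le C(ZV+V^2).
\]
By \eqref{e:pars} and Lemma~\ref{l:filter},
\[
\sum_k\scal{(\kappa*a)_k}{a_k}\ge\frac{Z^2}{32},\qquad
\sum_k\scal{(\kappa*a)_k}{p_k}\le2Z\norm p_{2/3}.
\]
Set $\chi_k=\kappa_0+\dots+\kappa_k$. By Lemmas~\ref{l:form}(ii) and~\ref{l:filter},
\[
\sum_{k\ge0}|\chi_k|\,\norm{a_k-p_k}\le CZ\sum_{k\ge0}(k+1)^{-7/6}\le CZ.
\]
For $0\le k<j$, \eqref{e:alg} reads $\lambda Gx_k=-(\kappa*a)_k+\chi_k(y-\bar x)$. Take the inner product with $Hu_k-H\bar x=a_k-p_k$ and sum. Lemma~\ref{l:rel} and Young's inequality give
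\[
c\lambda\Big(V^2+\sigma\sum_{k<j}d_k^2\Big)
\le-\frac{Z^2}{32}+CZ(ZV+V^2)^{1/2}+CDZ\le C(V^2+D^2).
\]
None of these constants depends on $\lambda$. Fix $\lambda$ so large that the terms in $V^2$ can be dropped. Then $\sigma\sum_{k<j}d_k^2\le CD^2$. Summing over $j=1,\dots,n$ proves \eqref{e:claim} with $\beta=1$.
\end{proof}

\begin{remark}
For $m=2$, the scheme \eqref{e:alg} is the explicit iteration
\[
x_k=y+\sum_{l=1}^k\Big|\binom\beta l\Big|\,(u_{k-l}-y),\qquad u_k=x_k-\delta Gx_k .
\]
Thus $x_k$ is a convex combination of $y$ and all earlier forward steps, with weights that decay like $l^{-1-\beta}$.
\end{remark}

We remove the regularization by adapting the accumulative scheme of \cite{LOZ}.

\begin{proposition}\label{p:upper}
For critical $\alpha$ and $n\ge1$, we have $\res_n(\alpha)\le Cn^{-\beta}$.
\end{proposition}
\begin{proof}
Let $J\ge1$, let $\bar x_0\in\Fix R$, and set $D=\norm{x_0-\bar x_0}$. Set $G_0=F$ and, for $j=1,\dots,J$,
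\[
G_j=G_{j-1}+t_j(\Id-x_{j-1}),\qquad t_j=2^{j-J-1}\bar\sigma .
\]
Then $G_j$ has the form \eqref{e:G} with $t_j\le\sigma\le\bar\sigma$. Let $\bar x_j$ be its zero, and obtain $x_j$ from $x_{j-1}$ by a $\frac1{4(1+\Gamma)}$-reduction for $G_j$. By Proposition~\ref{p:core}, the total cost is at most $C\sum_jt_j^{-1/\beta}\le C2^{J/\beta}$.

Since $G_j\bar x_{j-1}=t_j(\bar x_{j-1}-x_{j-1})$, Proposition~\ref{p:res} gives $\norm{\bar x_j-\bar x_{j-1}}\le\Gamma\norm{x_{j-1}-\bar x_{j-1}}$. By induction, $\norm{x_j-\bar x_j}\le4^{-j}D$. The triangle inequality then gives $\norm{\bar x_J-x_{j-1}}\le C4^{-j}D$. As $G_J\bar x_J=0$,
\[
\norm{Fx_J}\le C\norm{x_J-\bar x_J}+\sum_{j=1}^Jt_j\norm{\bar x_J-x_{j-1}}\le C2^{-J}D .
\]
Take the largest $J$ for which the cost bound is at most $n$. If there is none, then $n\le C$, and we return $x_0$.
\end{proof}

\begin{proposition}\label{p:split}
For a critical pair $\alpha$ and $n\ge1$, we have $\res_n^{\rm s}(\alpha)\le C/n$.
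\end{proposition}
\begin{proof}
On $X\times X$, define
\[
\mathcal A(x,y)=(x-R_2y,\;y-R_1x),\qquad
\mathcal L(x,y)=\big((1-\mu_1)x+\mu_1y,\;(1+\mu_1)y-\mu_1x\big).
\]
The coefficient matrix of $\mathcal L$ has determinant $1$. Let $(z,w)$ be the difference of two points, and let $(a,b)$ be the difference of their images under $\mathcal A$. Adding the inequalities of Fact~\ref{f:conic} for $R_1$ and $R_2$ gives
\begin{align*}
0&\le\norm z^2-\norm{w-b}^2-\mu_1\norm{z-w+b}^2+\norm w^2-\norm{z-a}^2+\mu_1\norm{w-z+a}^2\\
&=2\scal{\mathcal L(z,w)}{(a,b)}-(1-\mu_1)\norm a^2-(1+\mu_1)\norm b^2 .
\end{align*}
Hence $\Id-(1-\tau)\mathcal A\mathcal L^{-1}$ is nonexpansive. It fixes $\mathcal L(x^*,R_1x^*)$ for every $x^*\in\Fix R$. By Fact~\ref{f:halpern}, started at $\mathcal L(x_0,R_1x_0)$, we can compute $(x,y)$ with $\norm{\mathcal A(x,y)}\le C\norm{x_0-x^*}/n$ using $n$ queries. Finally, $\norm{x-Rx}\le\norm{x-R_2y}+C\norm{y-R_1x}$.
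\end{proof}

We can now state the main result. The symbol $\asymp$ means equality for all $n\ge1$ up to positive factors that depend only on $\alpha$.

\begin{theorem}[optimal residual of deterministic methods]\label{t:main}
Let $m\ge2$ and let $\alpha\in\left]0,+\infty\right[^m$.
\begin{enumerate}
\item If $\alpha$ is not admissible, then $\res_n(\alpha)\asymp\res_n^{\rm s}(\alpha)\asymp1$.
\item If $\alpha$ is admissible and is not a critical pair, then $\res_n(\alpha)\asymp\res_n^{\rm s}(\alpha)\asymp1/n$.
\item If $\alpha$ is a critical pair, that is, $m=2$, $1/\alpha_1+1/\alpha_2=2$, and $\alpha_1\ne1$, then
\[
\res_n(\alpha)\asymp n^{-\frac2\pi\arccos|1/\alpha_1-1|}\qquad\text{and}\qquad\res_n^{\rm s}(\alpha)\asymp1/n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Propositions~\ref{p:easy} and~\ref{p:corner}. The upper bound in (i) is trivial, and those in (iii) are Propositions~\ref{p:upper} and~\ref{p:split}.

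In (ii) it suffices to bound $\res_n(\alpha)$. If every $\alpha_i\le1$, use Fact~\ref{f:halpern}. If $\alpha$ is critical, then $m\ge3$ and Proposition~\ref{p:upper} applies with $\beta=1$. Otherwise $S<0$. Append the factor $R_{m+1}=\Id$, with parameter $\alpha_{m+1}=-S/(1-S)\in\left]0,1\right[$. This leaves $R$ unchanged. Since $s_{m+1}=-S$, the new parameter vector is critical and has at least three entries. So Proposition~\ref{p:upper} again applies with $\beta=1$.
\end{proof}

\section{Applications to the Douglas--Rachford and forward-backward operators}\label{s:app}

We write $J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$. The \emph{optimal residual} of a class of operators $T$ is defined as in Definition~\ref{d:method}, for deterministic methods that make $n$ evaluations of $T$.

\begin{corollary}\label{c:DR}
Let $\mu>0$, let $\omega>0$, and let $\gamma\in\left]0,1/\omega\right[$. Consider the class of operators $T=\frac12(\Id+R_{\gamma B}R_{\gamma A})$, where $A$ is maximally $\mu$-monotone, $B$ is maximally $(-\omega)$-monotone, and $\Fix T\ne\varnothing$. Up to factors that depend only on $\gamma\mu$ and $\gamma\omega$, its optimal residual is
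\[
\begin{cases}
1/n,&\mu>\omega;\\
n^{-(2/\pi)\arccos(\gamma\omega)},&\mu=\omega;\\
1,&\mu<\omega.
\end{cases}
\]
\end{corollary}
\begin{proof}
Let $\rho>-1$. The map $M\mapsto-R_M$ takes the maximally $\rho$-monotone operators onto the $\frac1{1+\rho}$-conically nonexpansive ones \cite{BMW}. Indeed, such $M$ are exactly the operators $\rho\Id+M_0\circ((1+\rho)\Id)$ with $M_0$ maximally monotone. Then $J_M=J_{M_0}/(1+\rho)$, and $J_{M_0}$ ranges over all firmly nonexpansive operators by Minty's theorem.

Hence $R_1=-R_{\gamma A}$ and $R_2=R_{\gamma B}\circ(-\Id)$ range over all conically nonexpansive operators with $\mu_1=\gamma\mu$ and $\mu_2=-\gamma\omega$. We have $T=\frac12(\Id+R_2R_1)$ and $S=\frac1{\gamma\mu}-\frac1{\gamma\omega}$. Apply Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
The relaxed iterations in \cite[Section~5]{GM} require $\mu>\omega$ and $\gamma<(\mu-\omega)/(\mu\omega)$, which is the condition $S<-1$. Corollary~\ref{c:DR} covers every $\gamma<1/\omega$. For $\mu=\omega$ and $\gamma=1/(2\omega)$, the optimal order is $n^{-2/3}$. Our hard instances contain rotations, and we do not claim the lower bounds for subdifferentials.
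\end{remark}

\begin{corollary}
Let $L>0$ and let $\gamma>0$. Consider the class of operators $T=J_{\gamma B}(\Id-\gamma A)$, where $A$ is $\frac1L$-cocoercive, $B$ is maximally monotone, and $\Fix T\neq\varnothing$. Its optimal residual is $1/n$, up to factors that depend only on $\gamma L$.
\end{corollary}
\begin{proof}
This is the class \eqref{e:R} with $\alpha=(\gamma L/2,1/2)$. If $\alpha_1>1$, then $s_1<-1$ and $S=s_1+1<0$. So Theorem~\ref{t:main}(ii) applies for every $\gamma$.
\end{proof}

By comparison, $T$ can fail to be conically nonexpansive once $\gamma>4/L$ \cite[Section~8.2]{GM}.

\section{Graphical interpretation}\label{s:pic}

The picture follows the conventions of \cite[Section~8]{GM}: the vector $x-y$ is placed at $1$, and the thick curve is the unit circle. The gray region is $1-\Omega$, with $\Omega$ from \eqref{e:lim}, for the critical pair $\alpha=(2/3,2)$. Each of its points is a possible position of $Rx-Ry$.
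\begin{center}
\begin{tikzpicture}[scale=0.9]
\draw[fill=gray!25] plot[domain=-120:120,samples=160]
 ({1-(8/3)*(0.5+cos(\x))*cos(\x)},{(8/3)*(0.5+cos(\x))*sin(\x)}) -- cycle;
\draw[very thick] (0,0) circle (1);
\draw[dashed] (1,0)--+(60:1.9);
\draw[dashed] (1,0)--+(-60:1.9);
\fill (0,0) circle (1.5pt) node[left] {$0$};
\fill (1,0) circle (1.5pt) node[right] {$\;x-y$};
\end{tikzpicture}
\end{center}
The region extends to the right of $1$, so the class contains operators that are not conically nonexpansive. Nevertheless, $1$ can still be reached from outside through a wedge of opening $\beta\pi$, and this opening determines the rate $n^{-\beta}$. For parameters that are not admissible, the proof of Proposition~\ref{p:easy}(ii) shows that the possible positions cover a whole neighborhood of $1$.

{\small
\begin{thebibliography}{99}\itemsep0pt
\bibitem{AKW} A. Alacaoglu, D. Kim, and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.
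\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{BDP} S. Bartz, M. N. Dao, and H. M. Phan. Conical averagedness and convergence analysis of fixed point algorithms. \emph{J. Global Optim.} 82, 2022.
\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Second edition, Springer, 2017.
\bibitem{BMW} H. H. Bauschke, W. M. Moursi, and X. Wang. Generalized monotone operators and their averaged resolvents. \emph{Math. Program.} 189, 2021.
\bibitem{Angle} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
\bibitem{DP} M. N. Dao and H. M. Phan. Adaptive Douglas--Rachford splitting algorithm for the sum of two operators. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{GM} P. Giselsson and W. M. Moursi. On compositions of special cases of Lipschitz continuous operators. arXiv:1912.13165, version of December 2019.
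\bibitem{HRY} X. Huang, E. K. Ryu, and W. Yin. Tight coefficients of averaged operators via scaled relative graph. arXiv:1912.01593, 2019.
\bibitem{LOZ} G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
\bibitem{LK} S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. \emph{NeurIPS}, 2021.
\bibitem{Lieder} F. Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.} 15, 2021.
\bibitem{Lubich} C. Lubich. Discretized fractional calculus. \emph{SIAM J. Math. Anal.} 17, 1986.
\bibitem{Nem} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{OY} N. Ogura and I. Yamada. Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. \emph{Numer. Funct. Anal. Optim.} 23, 2002.
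\bibitem{PR} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. \emph{ICML}, 2022.
\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7, 1999.
\bibitem{Szego} G. Szeg\H{o}. \"Uber einen Satz von A. Markoff. \emph{Math. Z.} 23, 1925.
\bibitem{ZF} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} 6, 1968.
\bibitem{Exch} An exchange law and the cost of unknown angles for Douglas--Rachford projection oracles. Preprint, arXiv:2612.48343.
\end{thebibliography}}

\appendix
\section{}\label{a:A}
\begin{proof}[Proof of Lemma~\ref{l:form}]
(i): Since $0<\nu/2<1$, the binomial series gives $(1-\xi)^{\nu/2}=\sum_{j\ge1}\gamma_j(1-\xi^j)$ on $[-1,1]$, where $\gamma_j\ge0$ and $\sum_j\gamma_j=1$. Put $\xi=\cos t$. Each $\cos^jt$ is a convex combination of the functions $\cos lt$, $l\ge0$, and $|1-\ee^{\ii lt}|^2=2(1-\cos lt)$. Hence $|1-\ee^{\ii t}|^\nu=\sum_{l\ge1}c_l|1-\ee^{\ii lt}|^2$ with summable $c_l\ge0$. Apply Parseval's identity to each term.

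(ii): We have $a_k=a_k-a_{-1}=\frac1{2\pi}\int_{-\pi}^\pi(\ee^{-\ii kt}-\ee^{\ii t})\hat a(t)\,dt$. By the Cauchy--Schwarz inequality and $|1-\ee^{\ii t}|\ge2|t|/\pi$,
\[
\norm{a_k}^2\le C\norm a_{4/3}^2\int_0^\pi\min\{4,(k+1)^2t^2\}\,t^{-4/3}\,dt\le C(k+1)^{1/3}\norm a_{4/3}^2 .\qedhere
\]
\end{proof}

\section{}\label{a:B}
\begin{proof}[Proof of Lemma~\ref{l:filter}]
For $\nu>0$, the coefficient of $\zeta^k$ in $(1-\zeta)^\nu$ is $O((k+1)^{-1-\nu})$. The partial sums of $(\kappa_l)$ are the coefficients of $K(\zeta)/(1-\zeta)=1-\frac18(1-\zeta)^{1/3}$. This proves the first two claims.

For $|\zeta|=1$, write $1-\zeta=u\ee^{\ii\varphi}$ with $|\varphi|\le\pi/2$ and $u=2\cos\varphi$. Then $|K(\zeta)|\le2u$, and
\[
\re K(\zeta)=u^{4/3}\big(\tfrac12u^{2/3}-\tfrac18\cos(4\varphi/3)\big).
\]
If $|\varphi|\ge7\pi/16$, then $\cos(4\varphi/3)\le-\sin(\pi/12)<-\frac14$, so the bracket is at least $\frac1{32}$. Otherwise $u\ge2\sin(\pi/16)>2^{-3/2}$, so the bracket is at least $\frac14-\frac18$.
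\end{proof}

\end{document}
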